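# Linear-Time Additive Approximation of Dense Subgraphs with Sparse Cut, and a Conditionally Optimal Ratio for Modularity Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Miyauchi and Kakimura (CIKM 2018) model a community as a vertex set maximizing $f_\alpha$, its density minus $\alpha$ times its average cut. Their greedy algorithm takes $O(m+n\log n)$ time and attains a $\frac{1}{2(1+\alpha)}$ fraction of the optimum, up to an additive error. For all fixed $\alpha\ge0$ and $\varepsilon>0$, we give a deterministic $O(m+n)$-time algorithm whose total error is at most $\varepsilon$ times the density of an optimal solution. It allows arbitrary positive edge weights, assuming unit-cost arithmetic and integer logarithms.

We also raise their ratio $\frac{2}{3k}$ for $k$-modularity density maximization to $\frac{3}{4k-1}$. For every fixed $k\ge2$, we prove that any larger constant ratio, even on simple unweighted graphs, would solve a constant-gap version of uniform sparsest cut. Given the NP-hardness of that problem, stated in a recent preprint, our ratio is optimal unless P = NP.

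**KEYWORDS:** community detection; densest subgraph; sparsest cut; modularity density; linear-time algorithms; hardness of approximation

## 1 INTRODUCTION

A good community has many internal edges and few edges leaving it. The densest subgraph problem measures only the first property, and the sparsest cut problem only the second. Miyauchi and Kakimura [13] combined the two in one quality function.

Let $G=(V,E,w)$ be a simple undirected graph with $n$ vertices, $m\ge1$ edges, and positive edge weights. For $S\subseteq V$, let $w_{\rm in}[S]$ and $w_{\rm cut}[S]$ be the total weights of the edges with two endpoints and with exactly one endpoint in $S$, respectively. For $\alpha\ge0$ and $S\neq\emptyset$, put
$$f_\alpha(S)=\frac{w_{\rm in}[S]-\alpha\, w_{\rm cut}[S]}{|S|}.$$
The *density* of $S$ is $w_{\rm in}[S]/|S|$.

**Problem 1** (Dense subgraph with sparse cut). *Find a nonempty $S\subseteq V$ with the largest $f_\alpha(S)$.*

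Miyauchi and Kakimura solved Problem 1 in polynomial time by linear programming and by minimum cuts. For large graphs they gave a greedy peeling algorithm with running time $O(m+n\log n)$. Its output $S$ satisfies [13, Theorem 3]
$$f_\alpha(S)\ge\frac{f_\alpha(S^*)}{2(1+\alpha)}-\frac{\alpha(1+2\alpha)}{2(1+\alpha)}\,d_{\rm out}(v^*).\tag{1}$$
Here $S^*$ is optimal, $v^*$ is the first vertex of $S^*$ to be peeled, and $d_{\rm out}(v^*)$ is the weight between $v^*$ and $V\setminus S^*$.

The same function can score a whole partition.

**Problem 2.** *Given an integer $k\ge2$, find a partition $\mathcal C$ of $V$ into at most $k$ clusters with the largest $D_\alpha(\mathcal C)=\sum_{C\in\mathcal C}f_\alpha(C)$.*

The modularity density of Li et al. [12] is $2D_{1/2}$, so the case $\alpha=1/2$ is *$k$-modularity density maximization*. For this case, the ratio $\frac2{3k}$ was proved in [13, Theorem 4].

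### 1.1 Our Contribution

We strengthen both approximation theorems of [13].

**(i) Arbitrarily small error in linear time (Theorem 1).** Let $\varepsilon\in(0,1]$ and $r=\lceil5(1+2\alpha)/\varepsilon\rceil$. In the unit-cost model of Section 2, we find in deterministic $O((m+n)r^2\log r)$ time a set $S$ with
$$f_\alpha(S)\ \ge\ f_\alpha(S^*)-\varepsilon\frac{w_{\rm in}[S^*]}{|S^*|}\ =\ (1-\varepsilon)f_\alpha(S^*)-\varepsilon\alpha\frac{w_{\rm cut}[S^*]}{|S^*|}.\tag{2}$$
Compared with (1), the leading factor becomes $1-\varepsilon$, the error coefficient becomes arbitrarily small, and the time becomes linear for fixed $\alpha$ and $\varepsilon$. The error in (2) involves the average outside degree of $S^*$ rather than that of one vertex.

We do not remove the additive term in general. We do obtain a pure $(1-\varepsilon)$-approximation in linear time whenever an optimal solution has density at most a known constant times its value. Greedy peeling has no constant ratio even on such instances (Proposition 1).

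**(ii) A better ratio for partitions (Theorem 2).** Problem 2 can be approximated in polynomial time within
$$\rho(k,\alpha)=\frac{1+\alpha}{k+(2k-1)\alpha}.$$
For modularity density this is $\frac3{4k-1}$.

**(iii) A matching hardness reduction (Theorem 3).** For all fixed $k\ge2$ and rational $\alpha>0$, any larger constant ratio on simple unweighted graphs would solve a constant-gap version of uniform sparsest cut. The reduction is unconditional. Together with the hardness theorem of the preprint [14], it shows that $\rho(k,\alpha)$ is the exact approximation threshold unless P = NP.

### 1.2 Related Work

The closest work to (i) is that of Grigorescu and Taziki [9]. They gave a $(1-\varepsilon)$-approximation for the unweighted densest subgraph problem in $O((m+n)\varepsilon^{-3}\log(1/\varepsilon))$ time, using blocking flows, core decompositions, and repeated shrinking of the graph. Our method is different, and it covers both cut penalties and arbitrary weights. In their setting it also saves a factor $1/\varepsilon$.

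Two general tools apply when $\alpha>0$. First, the minimum cut reduction of [13] can be combined with Wice's maximum flow algorithm [18]. For polynomially bounded integer weights and fixed rational $\alpha$, this solves Problem 1 exactly in expected time $(m+n)\log^{O(1)}n$. Our algorithm gives up exactness but needs no randomness, no bound on the weights, and no factor of $\log n$. Second, Harb, Yassin, and Chekuri [10] proved additive guarantees for iterative methods on supermodular ratios that may be negative. Their iteration bounds grow with the instance.

Our algorithm builds on several known ideas. Assigning edges fractionally to endpoints is the dual of Charikar's LP [2], and Sawlani and Wang [16] discretize such assignments by duplicating edges. Heights come from push-relabel [8]. The geometric growth of layers in the absence of a dense set is used in [3, 11]. Multiplicative prices appear in auction algorithms [19], and Duan and Pettie [5] let an edge take part only in scales determined by its weight. We combine these ideas in a single run with a decreasing threshold, whose total work is bounded by one potential function.

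For modularity density, we know of no published ratio better than $\frac2{3k}$. Sukeda, Miyauchi, and Takeda [17] proved NP-hardness of the variant that requires at least two clusters, using a connection to uniform sparsest cut. The gap of [14] has already been transferred to treewidth [1] and densest $k$-subgraph [15]. Our reduction uses two classical devices: expansion of Cartesian products (see [4]) and the polarity graphs of [7].

## 2 DENSE SUBGRAPH WITH SPARSE CUT

Let $d(v)$ be the weighted degree of $v$, let ${\rm vol}(S)=\sum_{v\in S}d(v)$, and let $W=w_{\rm in}[V]$. Logarithms have base 2. In Section 3, arithmetic, comparisons, and the operation $x\mapsto\lceil\log x\rceil$ cost unit time. The last operation is unnecessary for unweighted graphs. In Section 4, all inputs are rational and polynomial time has its usual meaning.

Put $c=\alpha/(1+2\alpha)$. Since ${\rm vol}(S)=2w_{\rm in}[S]+w_{\rm cut}[S]$, we have
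$$g(S):=\frac{f_\alpha(S)}{1+2\alpha}=\frac{w_{\rm in}[S]-c\,{\rm vol}(S)}{|S|}.$$
For $\lambda>0$, define $b_\lambda(v)=c\,d(v)+\lambda$ and $b_\lambda(S)=\sum_{v\in S}b_\lambda(v)$. Then
$$g(S)\le\lambda\iff w_{\rm in}[S]\le b_\lambda(S).\tag{3}$$

The peeling algorithm of [13] starts from $V$ and repeatedly deletes a vertex of smallest key. The key of a vertex is half its weight to the current set minus $\alpha$ times its weight to the deleted vertices. The best set encountered is returned. The following example shows that no sharper analysis of this algorithm can give (2).

**Proposition 1.** *For every fixed $\alpha>0$, there are weighted stars on which an optimal solution has value $1/8$ and density $1/2$, but greedy peeling returns value $O(1/n)$.*

PROOF. Join a center $z$ to a leaf $u$ by an edge of weight 1, and to $N$ light leaves by edges of weight $t=3/(4\alpha N)$. Let $N$ be large. The set consisting of $z$, $u$, and $i$ light leaves has value
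$$\frac{1/4+(1+\alpha)it}{2+i}\le\frac18.$$
Every other set has value at most $t$. Hence $\{z,u\}$ is optimal.

While $z$, $u$, and $i$ light leaves remain, a light leaf has key $t/2$, the leaf $u$ has key $1/2$, and $z$ has key $-1/4+(\alpha+1/2)it$. The key of $z$ is negative once $i<2\alpha N/(3+6\alpha)$. Thus $z$ is deleted while $\Omega(N)$ vertices remain. All earlier sets have value $O(W/N)=O(1/N)$, and all later sets contain no edge. □

## 3 APPROXIMATION ALGORITHM

### 3.1 Token-Based Algorithm

Let $\varepsilon\in(0,1]$ and $r=\lceil5(1+2\alpha)/\varepsilon\rceil$, so that $r\ge\max\{5,1+2\alpha\}$. Split each edge $e$ into $r$ *tokens* of weight $w_e/r$. Every token is held by one endpoint of its edge, and ${\rm load}(v)$ is the total weight held by $v$. Each vertex also has an integer *height* $h(v)$ and a list $L(v)$ of tokens waiting to be examined.

Light edges are ignored at low heights. The *starting height* of $e$ is
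$$s(e)=r\cdot\max\left\{0,\left\lceil\log\frac{W}{m\,w_e}\right\rceil\right\}.$$
A token of $e=\{u,v\}$ held by $v$ is *movable* if $h(v)>\max\{h(u),s(e)\}$.

Let ${\rm top}(v)$ be the weight of the first token in $L(v)$, or 0 if $L(v)$ is empty. At threshold $\lambda$, the vertex $v$ is *active* if
$${\rm load}(v)-{\rm top}(v)\ge(1+2/r)\,b_\lambda(v).$$

The thresholds are $\lambda_i=(1+1/r)^i\lambda_0$, where $\lambda_0=g(V)=W/((1+2\alpha)n)$. Let $i_{\max}$ be the least index with $\lambda_{i_{\max}}>\max_v d(v)$. Set the budget $B=5r^2(m+n)\lceil\log r\rceil$. The *level sets* are $S_j=\{v: h(v)\ge j\}$ for $j\ge0$.

**Algorithm 1: Token passing**

```
 1  Give each token to either endpoint of its edge;
 2  h(v) ← 0 and L(v) ← empty for all v;  count ← 0;
 3  for i = i_max down to 0 do                        (phase i)
 4      λ ← λ_i;
 5      while some vertex v is active do
 6          if L(v) is nonempty then
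 7              Delete the first token from L(v);
 8              If it is movable, pass it to the other endpoint;
 9          else
10              h(v) ← h(v) + 1;
11              L(v) ← the tokens held by v whose edge e has s(e) < h(v);
12              count ← count + 1 + |L(v)|;
13              if count > B then go to line 14;
14  return a nonempty level set with the largest f_α;
```

A token deleted in line 7 stays with $v$ unless it is passed in line 8.

### 3.2 Analysis

The analysis has two halves. A completed phase gives an upper bound on the value of every set, and an exhausted budget forces some level set to be good.

**Lemma 1.** *The following hold before and after every iteration of the while-loop.*

*(a) Every token in $L(v)$ is held by $v$, and every movable token held by $v$ is in $L(v)$.*

*(b) If $v$ holds a token of $e=\{u,v\}$, then $h(v)\le\max\{h(u),s(e)\}+1$.*

*(c) If $h(v)>0$, then ${\rm load}(v)\ge(1+2/r)b_\lambda(v)$.*

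PROOF. All three hold initially, and heights never decrease.

(a) A token leaves $v$ only when it is deleted from $L(v)$. It goes to a lower vertex, so it is not movable on arrival. A token held by $v$ can become movable only when $h(v)$ increases. In that case $s(e)<h(v)$, so line 11 lists it.

(b) A passed token satisfies the inequality at its new holder, which is the lower endpoint. The height of $v$ increases only when $L(v)$ is empty. By (a), every token held by $v$ then satisfies $h(v)\le\max\{h(u),s(e)\}$ before the increase.

(c) A vertex is active when it is raised, so the inequality holds at that time. Its load drops only when it is active, and then by ${\rm top}(v)$, which preserves the inequality. Decreasing $\lambda$ also preserves it. □

**Lemma 2.** *If no vertex is active at threshold $\lambda$, then every $T\subseteq V$ satisfies*
$$(1-2/r)\,w_{\rm in}[T]\le(1+2/r)\,b_\lambda(T).$$

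PROOF. The tokens of the edges inside $T$ weigh $w_{\rm in}[T]$ in total, and all are held in $T$. At most two of the $r$ tokens of any edge are first in a list. By Lemma 1(a), the others weigh at most $\sum_{v\in T}({\rm load}(v)-{\rm top}(v))$ in total. Since no vertex is active, this sum is at most $(1+2/r)b_\lambda(T)$. □

Individual heights may grow with $n$. The next lemma shows that the total work is nevertheless linear until a good level set appears.

**Lemma 3.** *Suppose that, after some iteration at threshold $\lambda$, every nonempty level set has $g(S_j)\le\lambda$. Then ${\rm count}\le B$.*

PROOF. For $e=\{u,v\}$, put $h(e)=\min\{h(u),h(v)\}$. Let $\beta=2^{1/r}$, so that $\beta\le1+1/r\le6/5$. Define
$$y_v=\beta^{h(v)},\qquad y_e=\beta^{h(e)},\qquad\theta_e=\beta^{s(e)},\qquad P=\sum_{v}b_\lambda(v)(y_v-1).$$
The definition of $s(e)$ gives
$$W/m\le w_e\theta_e\le w_e+2W/m,\qquad\text{and hence}\qquad\sum_e w_e\theta_e\le3W.\tag{4}$$
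By the hypothesis and (3),
$$\sum_e w_e(y_e-1)=\sum_{j\ge1}(\beta^j-\beta^{j-1})\,w_{\rm in}[S_j]\le\sum_{j\ge1}(\beta^j-\beta^{j-1})\,b_\lambda(S_j)=P.\tag{5}$$

*Bounding the potential.* If $v$ holds a token of $e$, then Lemma 1(b) gives
$$y_v\le\beta\max\{y_e,\theta_e\}\le\beta(y_e-1+\theta_e).$$
Summing over tokens with their weights and using (4) and (5), we get $\sum_v{\rm load}(v)\,y_v\le\beta(P+3W)$. The loads sum to $W$, so Lemma 1(c) yields
$$(1+2/r)P\le\sum_v{\rm load}(v)(y_v-1)\le\beta P+(3\beta-1)W\le(1+1/r)P+3W.$$
Therefore $P\le3rW$.

The value of count is the number of height increases plus the number of list insertions. We bound these separately.

*Height increases.* Since $b_\lambda(v)\ge\lambda_0$, we have
$$\sum_v y_v\le n+P/\lambda_0\le(1+3r^2)n\le r^3n.$$
By concavity of the logarithm, $\sum_v h(v)=r\sum_v\log y_v\le3rn\log r$.

*Insertions.* Suppose that a token of $e=\{u,v\}$ entered $L(v)$ when $v$ reached height $j$. Then $s(e)<j\le h(v)$. Lemma 1(b) at that time and the monotonicity of heights give $j\le\max\{h(u),s(e)\}+1$. Thus
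$$s(e)<j\le\max\{h(e),s(e)\}+1.$$
So each token of $e$ is inserted at most $1+(h(e)-s(e))^+$ times at each endpoint, where $x^+=\max\{x,0\}$. By (4) and (5),
$$\sum_e\frac{y_e}{\theta_e}\le\frac mW\sum_e w_ey_e\le\frac mW(P+W)\le(3r+1)m.$$
Concavity now gives
$$\sum_e(h(e)-s(e))^+\le r\sum_e\log\Big(1+\frac{y_e}{\theta_e}\Big)\le rm\log(3r+2)\le2rm\log r.$$

Altogether, ${\rm count}\le3rn\log r+2r(m+2rm\log r)\le B$. □

**Lemma 4.** *Algorithm 1 can be implemented in $O(B)$ time.*

PROOF. The final count is at most $B+1+rm$. Every iteration either increases count or deletes a previously counted list entry, so there are $O(B)$ iterations. No height exceeds $B+1$.

*Finding active vertices.* Since ${\rm load}(v)\le d(v)$, only vertices of $V_i=\{v:d(v)\ge\lambda_i\}$ can be active in phase $i$. We have
$$\sum_i|V_i|\le\sum_{i\ge0}\frac{2W}{\lambda_i}=2(1+2\alpha)(r+1)n=O(r^2n).$$
Also $i_{\max}=O(r^2n)$, because $V_i\ne\emptyset$ for $i<i_{\max}$. We build these sets in advance, obtaining $V_{i+1}$ by filtering $V_i$, and we scan $V_i$ at the start of phase $i$. An iteration changes the status of at most two vertices. Hence a doubly linked list of active vertices can be updated in constant time per iteration.

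*Line 11.* Edges with $s(e)>B$ are never listed. We bucket sort the other edges by $s(e)$, which gives every vertex a sorted list of these incident edges. Each $v$ keeps a doubly linked list of the tokens it holds with $s(e)<h(v)$. Passing a token updates these lists in constant time. When $h(v)$ first exceeds $s(e)$ for an incident edge $e$, we inspect the $r$ tokens of $e$, at total cost $O(rm)$. Line 11 copies the maintained list in $O(1+|L(v)|)$ time.

*Line 14.* We bucket the vertices by $h(v)$ and the edges by $h(e)$. Suffix sums give the size, volume, and internal weight of every level set in $O(B)$ time. □

These lemmas combine to give our first result.

**Theorem 1.** *Let $\alpha\ge0$, $\varepsilon\in(0,1]$, and $r=\lceil5(1+2\alpha)/\varepsilon\rceil$. In the model of Section 2, Algorithm 1 runs in deterministic $O((m+n)r^2\log r)$ time. Its output $S$ satisfies*
$$f_\alpha(S)\ge f_\alpha(T)-\varepsilon\,\frac{w_{\rm in}[T]}{|T|}\qquad\text{for every nonempty }T\subseteq V.$$

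PROOF. Lemma 4 gives the running time. No vertex is active in phase $i_{\max}$, so at least one phase is completed. Let $\lambda$ be the threshold of the last completed phase.

We claim that $g(S)\ge\lambda/(1+1/r)$. If all phases were completed, then $\lambda=\lambda_0=g(S_0)\le g(S)$. Otherwise the budget was exceeded at threshold $\lambda/(1+1/r)$, and Lemma 3 supplies a level set whose $g$-value exceeds this threshold.

Lemma 2 and the claim give
$$(1-2/r)\,w_{\rm in}[T]\le(1+2/r)(1+1/r)\big(c\,{\rm vol}(T)+g(S)|T|\big).$$
Since $\frac{1-2/r}{(1+2/r)(1+1/r)}\ge1-5/r$, it follows that
$$g(S)\ge g(T)-\frac5r\cdot\frac{w_{\rm in}[T]}{|T|}.$$
Multiplying by $1+2\alpha$ completes the proof. □

Running the algorithm with $\varepsilon/K$ in place of $\varepsilon$ gives a multiplicative guarantee.

**Corollary 1.** *Fix $\alpha\ge0$, $K\ge1$, and $\varepsilon\in(0,1]$. In the same model, Problem 1 has a deterministic $O(m+n)$-time $(1-\varepsilon)$-approximation on instances where some optimal solution has density at most $K$ times its value.*

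The condition holds with $K=1$ for the weighted densest subgraph problem. It holds with $K=2a$ for unweighted graphs of arboricity $a$, because every connected component containing an edge has value at least $1/2$. It also holds with $K=2$ for all ten real-world instances solved exactly in [13, Table 3].

## 4 GLOBAL COMMUNITY DETECTION

### 4.1 Approximation Ratio

Compute an optimal solution $S^*$ to Problem 1, which takes polynomial time by [13, Theorem 1]. If $S^*=V$, return $\{V\}$. Otherwise return the better of $\{V\}$ and $\{S^*,V\setminus S^*\}$.

For $\alpha=1/2$, this is the first step of Algorithm 4 in [13], so that algorithm inherits the bound below. The improvement comes from the analysis: if $V\setminus S^*$ is a costly cluster, then $V$ is a valuable one.

**Theorem 2.** *For all $k\ge2$ and $\alpha\ge0$, this algorithm is a $\rho(k,\alpha)$-approximation for Problem 2. In particular, its ratio for $k$-modularity density maximization is at least $\frac3{4k-1}$.*

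PROOF. Let $A$ be the value returned, and put $f^*=f_\alpha(S^*)$ and $\bar f=f_\alpha(V)=W/n$. Then $0<\bar f\le\min\{A,f^*\}$. We first show that
$$f^*\le\frac{1+2\alpha}{1+\alpha}A.\tag{6}$$
This is clear if $S^*=V$. Otherwise,
$$\bar fn\ge w_{\rm in}[S^*]+w_{\rm cut}[S^*]=f^*|S^*|+(1+\alpha)w_{\rm cut}[S^*]\ge\bar f|S^*|+(1+\alpha)w_{\rm cut}[S^*].$$
Hence
$$f_\alpha(V\setminus S^*)\ge-\frac{\alpha\,w_{\rm cut}[S^*]}{n-|S^*|}\ge-\frac{\alpha}{1+\alpha}\bar f\ge-\frac\alpha{1+\alpha}A.$$
So $A\ge f^*-\frac\alpha{1+\alpha}A$, which is (6).

Every partition $\mathcal C$ satisfies $\sum_{C\in\mathcal C}|C|f_\alpha(C)\le W=\bar fn$. Thus one of its clusters has value at most $\bar f$. If $|\mathcal C|\le k$, then
$$D_\alpha(\mathcal C)\le(k-1)f^*+\bar f\le\Big((k-1)\frac{1+2\alpha}{1+\alpha}+1\Big)A=\frac A{\rho(k,\alpha)}.\qquad\square$$

### 4.2 Hardness of Approximation

Let $H$ be a graph on $N\ge2$ vertices with nonnegative rational weights. Write ${\rm cut}_H(Y)$ for the weight of the cut defined by $Y$, and put
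$$\Phi(H)=\min_{\emptyset\ne Y\subsetneq V(H)}\frac{{\rm cut}_H(Y)}{|Y|(N-|Y|)}.$$
For a constant $\Gamma>1$, an instance of the problem Gap-SC$(\Gamma)$ consists of $H$ and a rational $\tau>0$. The task is to distinguish $\Phi(H)\le\tau$ (YES) from $\Phi(H)\ge\Gamma\tau$ (NO).

Fix $k\ge2$, a rational $\alpha>0$, and a rational $\zeta$ with $0<\zeta<\min\{\alpha,1\}$. Put $\gamma=\alpha+1/2$. Choose integer constants $p$ and $\Gamma$ with
$$2^p\ge k/\zeta,\qquad\Gamma\ge2p(1+4\alpha)/\zeta.$$

The reduction has three steps. We first turn one sparse cut into many small sets with sparse boundaries. We then attach a large independent set, which makes (6) nearly tight. Finally, we remove the weights.

**Lemma 5.** *From an instance of Gap-SC$(\Gamma)$, one can build in polynomial time a weighted graph $H'$ on a set $U$ of $\nu=N^p$ vertices with the following properties. Its weights and their common denominator are polynomially bounded, and:*

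- *In the YES case, there are disjoint nonempty sets $X_1,\dots,X_{k-1}\subseteq U$ of total size at most $\zeta\nu$ with $\gamma\,{\rm cut}_{H'}(X_i)\le\zeta|X_i|$.*
- *In the NO case, every $X\subseteq U$ has $\gamma\,{\rm cut}_{H'}(X)\ge(1+4\alpha)|X|(\nu-|X|)/\nu$.*

PROOF. Replace each weight $\omega$ of $H$ by $\min\{\lceil\omega/\tau\rceil,\Gamma N^2\}$. Rounding adds at most 1 per vertex pair, so now $\Phi(H)\le2$ in the YES case. A cut containing a capped edge weighs at least $\Gamma N^2$, so $\Phi(H)\ge\Gamma$ in the NO case.

Form the Cartesian power on $U=V(H)^p$. Two tuples that differ in exactly one coordinate are joined with the $H$-weight of their two differing entries.

In the YES case, there is a bipartition $\{Y_0,Y_1\}$ of $V(H)$ with ${\rm cut}_H(Y_j)\le2N|Y_j|$ for $j=0,1$. The $2^p$ boxes $Y_{j_1}\times\dots\times Y_{j_p}$ partition $U$. Summing over the coordinates shows that each box $X$ has cut weight at most $2pN|X|$. The $k-1$ smallest boxes have total size at most $(k-1)\nu/2^p\le\zeta\nu$.

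In the NO case, let $X\subseteq U$ and $\mu=|X|/\nu$. Apply $\Phi(H)\ge\Gamma$ on each axis-parallel line. This shows that the cut weight of $X$ is at least
$$\Gamma N^{p+1}\sum_{i=1}^p\mathbb E\big[{\rm Var}_i(\mathbf 1_X)\big],$$
where ${\rm Var}_i$ is the variance over a uniform $i$-th coordinate with the others fixed. The Efron–Stein inequality [6] states that ${\rm Var}(\varphi)\le\sum_i\mathbb E[{\rm Var}_i(\varphi)]$ for a function $\varphi$ of independent variables. So the cut weight is at least
$$\Gamma N^{p+1}\mu(1-\mu)=\Gamma N|X|(\nu-|X|)/\nu.$$

Multiplying all weights by $(1+4\alpha)/(\gamma\Gamma N)$ gives $H'$. □

For a symmetric nonnegative matrix $M$ and a nonzero vector $x$ with entries in $[0,1]$, define
$$F_M(x)=\frac{\gamma\,x^{\top}Mx-\alpha\,x^{\top}M\mathbf 1}{\mathbf 1^{\top}x}.$$
If $M$ is the adjacency matrix of a loopless graph, then $F_M(\mathbf 1_S)=f_\alpha(S)$.

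Let $Z$ be a new set of $\ell\nu$ indices, for an integer $\ell$ specified below. Define $M$ on $U\cup Z$ as follows:

- For distinct $u,v\in U$, the entry $M_{uv}$ is their weight in $H'$.
- For $u\in U$, the entry $M_{uu}$ is chosen so that $\sum_{v\in U}M_{uv}=\Lambda$, where $\Lambda=2(1+2\alpha+\alpha\ell)$.
- All entries between $U$ and $Z$ are $1/\nu$, and all entries within $Z$ are 0.

Take $\ell\ge\alpha/\zeta$ large enough that $M_{uu}\ge4$ for all $u\in U$. A polynomially bounded $\ell$ suffices because $\alpha>0$.

**Lemma 6.** *In the YES case, $U\cup Z$ has a partition $C_1,\dots,C_k$ with*
$$\sum_iF_M(\mathbf 1_{C_i})\ge k+(2k-1)\alpha-(k+1+2\alpha)\zeta.$$
*In the NO case, let $x^1,\dots,x^t$ be nonzero nonnegative vectors with sum $\mathbf 1$. Then $\sum_iF_M(x^i)$ is at most $1+\alpha+\zeta$ if $t=1$, and at most $1+3\alpha-\alpha t$ if $t\ge2$.*

PROOF. For a vector $x$, let $a$ and $b$ be its averages over $U$ and $Z$, and put
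$$Q=\frac\gamma\nu\sum_{u,v\in U}M_{uv}\,x_u(1-x_v).$$
Direct calculation gives
$$\gamma\,x^\top Mx=\nu(\gamma\Lambda a-Q+2\gamma\ell ab),\qquad x^\top M\mathbf 1=\nu\big((\Lambda+\ell)a+\ell b\big),\qquad\mathbf 1^\top x=\nu(a+\ell b).$$
Since $\Lambda/2-\alpha\ell=1+2\alpha$, we obtain
$$F_M(x)=\frac{(1+2\alpha)a-Q+\ell b\big((1+2\alpha)a-\alpha\big)}{a+\ell b},\tag{7}$$
or equivalently
$$F_M(x)=(1+2\alpha)a-\alpha+\frac{\alpha a+(1+2\alpha)a(1-a)-Q}{a+\ell b}.\tag{8}$$

*YES case.* Take $C_i=X_i$ for $i<k$, and let $C_k$ contain everything else. For $i<k$, we have $b=0$ and $Q\le\zeta a$, so (7) gives $F_M(\mathbf 1_{C_i})\ge1+2\alpha-\zeta$. For $C_k$, we have $a\ge1-\zeta$, $b=1$, and
$$Q\le\frac\gamma\nu\sum_i{\rm cut}_{H'}(X_i)\le\zeta.$$
So (8) gives $F_M(\mathbf 1_{C_k})\ge1+\alpha-(2+2\alpha)\zeta$. Adding these bounds proves the first claim.

*NO case.* Form a random set $X\subseteq U$ by including each $u$ independently with probability $x_u$. Taking expectations in Lemma 5 gives
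$$\gamma\sum_{u\ne v}M_{uv}x_u(1-x_v)\ge\frac{1+4\alpha}\nu\sum_{u\ne v}x_u(1-x_v),$$
where the sums are over ordered pairs in $U$. We may add the terms with $u=v$ to both sides, because $\gamma M_{uu}\ge4\gamma>1+4\alpha$. Hence $Q\ge(1+4\alpha)a(1-a)$, and (8) yields
$$F_M(x)\le(1+2\alpha)a-\alpha+\frac{\alpha a(2a-1)}{a+\ell b}.$$
The last term is at most $\alpha$, and it is nonpositive unless $a>1/2$. The values of $a$ for $x^1,\dots,x^t$ sum to 1, so at most one exceeds $1/2$. The total is therefore at most $(1+2\alpha)-\alpha t+\alpha$. If $t=1$, then $a=b=1$, and the bound is $1+\alpha+\alpha/(1+\ell)\le1+\alpha+\zeta$. □

It remains to realize $F_M$ by a simple unweighted graph.

**Lemma 7.** *Let $M'$ be a symmetric nonnegative integer matrix with index set $\mathcal I$ and row sums at most $\Delta$, and let $q\ge\Delta$ be prime. In time polynomial in $|\mathcal I|$ and $q$, one can build a simple unweighted graph on $\mathcal I\times\mathbb F_q^2$ with the following property. If $S\neq\emptyset$ contains an $x_i$ fraction of $\{i\}\times\mathbb F_q^2$ for each $i$, then*
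$$|f_\alpha(S)-qF_{M'}(x)|\le\gamma\Delta\sqrt q+1/2.$$

PROOF. For $t\in\mathbb F_q$, let $R_t$ be the 0/1 matrix indexed by $\mathbb F_q^2$ whose $((a,b),(a',b'))$ entry is 1 exactly when $b+b'-aa'=t$. These matrices are symmetric, have row sums $q$, and have disjoint supports.

The $((a,b),(a'',b''))$ entry of $R_t^2$ counts the solutions $a'$ of $b-b''=(a-a'')a'$. Therefore
$$R_t^2=qI+J-I_q\otimes J_q,$$
where $J$ and $J_q$ are the all-ones matrices of orders $q^2$ and $q$. Since $I_q\otimes J_q$ is positive semidefinite, $R_t$ has norm at most $\sqrt q$ on $\mathbf 1^\perp$. Thus $\|R_t-J/q\|\le\sqrt q$.

Let $A$ be the symmetric 0/1 matrix whose $(i,j)$ block is $\sum_{t=0}^{M'_{ij}-1}R_t$. Put $z=\mathbf 1_S$, with blocks $z_i$. Then $|S|=q^2\,\mathbf 1^\top x$ and $z^\top A\mathbf 1=q^3x^\top M'\mathbf 1$. Moreover,
$$|z^\top Az-q^3x^\top M'x|\le\sqrt q\sum_{i,j}M'_{ij}\|z_i\|\|z_j\|\le\sqrt q\,\Delta|S|.$$
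Hence $|F_A(z)-qF_{M'}(x)|\le\gamma\Delta\sqrt q$.

Our graph has adjacency matrix $A$ with its diagonal set to zero. Each loop removed at a vertex of $S$ changes the numerator of $F_A(z)$ by $\gamma-\alpha=1/2$. So the value changes by at most $1/2$. □

**Theorem 3.** *Fix $k\ge2$, a rational $\alpha>0$, and $\delta>0$. Suppose that Problem 2 has a polynomial-time $(\rho(k,\alpha)+\delta)$-approximation on simple unweighted graphs. Then Gap-SC$(\Gamma)$ is solvable in polynomial time for some constant $\Gamma$.*

PROOF. Since $\rho(k,\alpha)\,(k+(2k-1)\alpha)=1+\alpha$, we can choose $\zeta$ so small that
$$(\rho(k,\alpha)+\delta)\big(k+(2k-1)\alpha-(2k+1+2\alpha)\zeta\big)>1+\alpha+2\zeta.\tag{9}$$
Choose $p$ and $\Gamma$ as above, and build $M$ from the given instance of Gap-SC$(\Gamma)$.

The entries of $M$ have a polynomially bounded common denominator $\sigma$, and $M'=\sigma M$ has polynomially bounded row sums. Apply Lemma 7 with a polynomially bounded prime $q$, large enough that every nonempty $S$ satisfies
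$$\Big|\frac{f_\alpha(S)}{\sigma q}-F_M(x)\Big|\le\zeta.$$
The resulting graph can be built in polynomial time.

In the YES case, the clusters $C_i\times\mathbb F_q^2$ from Lemma 6 form a partition $\mathcal C$ with
$$\frac{D_\alpha(\mathcal C)}{\sigma q}\ge k+(2k-1)\alpha-(2k+1+2\alpha)\zeta.$$

In the NO case, consider any partition $\mathcal C$ with $t$ clusters. Their fraction vectors sum to $\mathbf 1$. If $t=1$, Lemma 6 gives $D_\alpha(\mathcal C)/(\sigma q)\le1+\alpha+2\zeta$. If $t\ge2$, then since $\zeta<\alpha$, it gives
$$\frac{D_\alpha(\mathcal C)}{\sigma q}\le1+3\alpha-(\alpha-\zeta)t\le1+\alpha+2\zeta.$$

By (9), the assumed algorithm returns a value above $\sigma q(1+\alpha+2\zeta)$ exactly in the YES case. □

The preprint [14, Theorem 1.1] states that uniform sparsest cut with nonnegative rational weights is NP-hard to approximate within every constant factor. Its proof is a gap reduction from 3-SAT (see also [1, Lemma 3]), so in our notation *Gap-SC$(\Gamma)$ is NP-hard for every constant $\Gamma>1$*. We use this as a black box, and only in the next corollary.

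**Corollary 2.** *Assume the theorem of [14] and P ≠ NP. For all fixed $k\ge2$ and rational $\alpha>0$, the best constant ratio achievable in polynomial time for Problem 2 is exactly $\rho(k,\alpha)$, on weighted graphs and on simple unweighted graphs alike. For $k$-modularity density maximization, it is exactly $\frac3{4k-1}$.*

## 5 CONCLUSION

For fixed $\alpha$, a dense subgraph with sparse cut can be found in deterministic linear time, up to any fixed fraction of the density of an optimal solution. For partitions into at most $k$ clusters, we proved the ratio $\frac{1+\alpha}{k+(2k-1)\alpha}$. For fixed $k$ and rational $\alpha>0$, we matched it by a reduction from uniform sparsest cut.

Two questions remain. We do not know whether Problem 1 with $\alpha>0$ has a purely multiplicative linear-time approximation on all graphs. Our results are also theoretical, and Algorithm 1 has not been compared with peeling experimentally.

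## REFERENCES

[1] É. Bonnet. 2026. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558.

[2] M. Charikar. 2000. Greedy approximation algorithms for finding dense components in a graph. In *Proc. APPROX '00*.

[3] C. Chekuri, K. Quanrud, and M. R. Torres. 2022. Densest subgraph: Supermodularity, iterative peeling, and flow. In *Proc. SODA '22*.

[4] F. R. K. Chung and P. Tetali. 1998. Isoperimetric inequalities for Cartesian products of graphs. *Combin. Probab. Comput.* 7.

[5] R. Duan and S. Pettie. 2014. Linear-time approximation for maximum weight matching. *J. ACM* 61.

[6] B. Efron and C. Stein. 1981. The jackknife estimate of variance. *Ann. Statist.* 9.

[7] P. Erdős, A. Rényi, and V. T. Sós. 1966. On a problem of graph theory. *Studia Sci. Math. Hungar.* 1.

[8] A. V. Goldberg and R. E. Tarjan. 1988. A new approach to the maximum-flow problem. *J. ACM* 35.

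[9] E. Grigorescu and M. Taziki. 2026. A linear-time approximation scheme for the densest subgraph problem. arXiv:2608.11094.

[10] E. Harb, Y. Yassin, and C. Chekuri. 2025. Corporate needs you to find the difference: Revisiting submodular and supermodular ratio optimization problems. arXiv:2505.17443.

[11] Ł. Kowalik. 2006. Approximation scheme for lowest outdegree orientation and graph density measures. In *Proc. ISAAC '06*.

[12] Z. Li, S. Zhang, R.-S. Wang, X.-S. Zhang, and L. Chen. 2008. Quantitative function for community detection. *Phys. Rev. E* 77, 036109.

[13] A. Miyauchi and N. Kakimura. 2018. Finding a dense subgraph with sparse cut. In *Proc. CIKM '18*.

[14] OpenAI. 2026. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math.

[15] S. Rashkovits. 2026. Constant-factor hardness for densest k-subgraph from a weighted cut gap. arXiv:2612.14509.

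[16] S. Sawlani and J. Wang. 2020. Near-optimal fully dynamic densest subgraph. In *Proc. STOC '20*.

[17] I. Sukeda, A. Miyauchi, and A. Takeda. 2022. A study on modularity density maximization: Column generation acceleration and computational complexity analysis. arXiv:2206.10901.

[18] A. Wice. 2026. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.

[19] D. W. Zheng and M. Henzinger. 2023. Multiplicative auction algorithm for approximate maximum weight bipartite matching. In *Proc. IPCO '23*.
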